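# Quadratic Programming with One-Way Walls: A Safety Margin Independent of the Number of Agents Under Uncertain Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers collision avoidance for mobile agents among stationary obstacles. Each agent follows a velocity reference through an uncertain actuation system, whose tracking error is at most $w_0+\gamma(a)$ as long as the reference has changed at a rate of at most $a$. For exponentially decaying transients, Wu, Liu, Egerstedt and Jiang proved that a quadratic programming (QP) controller is safe for some safety distance and some bounds on the data. We construct a memoryless QP controller that is always feasible and globally Lipschitz. It enforces any prescribed safety distance, for any class $\mathcal K$ gain $\gamma$ and for velocity commands of any magnitude whose rate is at most $a/2$. The initial distances must exceed the safety distance by $C(w_0+\gamma(a))^2/a$, where $C$ depends neither on the number of agents nor on the obstacles. The design uses periodic families of one-way walls, so each agent needs its own position and common coordinate axes. For the full class of errors above, with $w_0>0$, we prove two converse results. For slowly varying commands, the margin is optimal up to a constant factor among controllers with bounded reference rate. Also, no identical, bounded, Lipschitz, finite-range controller that uses only relative positions is safe for every number of agents.

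## I. Introduction

Control barrier functions turn collision avoidance into linear constraints on the control input, and a QP selects the admissible input nearest to a given command [2], [3]. On a vehicle, this input is usually a velocity reference for an inner loop. The tracking error can be treated as a disturbance [4], [5]. Its size, however, depends on how fast the QP solution changes, which in turn depends on the error.

Wu, Liu, Egerstedt and Jiang [1] studied this loop for multi-agent systems, describing the inner loop by input-to-output stability (IOS) [6]. They obtained a Lipschitz QP solution by reshaping the feasible set with a positive basis. Their main theorem states that, for a given system, there exist a safety distance and bounds on the commands and initial states for which the closed loop is safe. These quantities have to satisfy small-gain inequalities, whose gains grow with the number of agents. Moreover, an agent whose relaxation variable reaches zero is stopped permanently.

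Several developments followed. Reshaping was extended to nonlinear cascades in [7], under the condition that the unsafe regions are pairwise disjoint. Lipschitz reformulations of more general feasible programs appear in [8], [9]. These results do not cover an agent squeezed between neighbors, whose robust barrier constraints contradict each other. The closest recent result is due to Wang, Liu and Jiang [10], who proved robust safety of "half-spring" controllers for $N$ disturbed integrators. Their conditions require an activation distance and an obstacle spacing that grow at least linearly in $N$ [10, (26), (85)]. Tube-based predictive methods [11], [12] take another route, in which nominal trajectories are planned and stored online.

This paper strengthens the main theorem of [1] by means of a different QP, under weaker assumptions.

- The safety distance, the gain, the initial error bound and the command rate bound may all be prescribed. The command magnitude needs no bound.
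- One controller and one explicit margin serve all numbers of agents and all placements of stationary obstacles.
- There is no relaxation variable and no permanent stop. Commands that satisfy a robust barrier inequality and a speed limit are left unchanged. Without obstacles, a group with a common command of moderate size cannot jam.

The main idea is to allow an agent to approach a close neighbor by a bounded amount. Retreat is enforced only on a periodic family of hyperplanes, which the agent can then cross in one direction only. Families with different normals are placed in general position, so their constraints never conflict. Each pair of agents is thus protected regardless of what the others do.

Some ingredients are borrowed. Constant constraint normals come from [1], and square-root braking barriers appear in [3]. The hyperplane families are analogous to de Bruijn's regular grids [13]. The weakness of relative feedback in large formations is known from [14], [15]. Our impossibility proof adapts the chain argument of Farnam and Sarlette [15], and a related argument occurs in clock synchronization [16].

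Section II formulates the problem, and Section III proves the two converse results. Section IV presents the controller and the main theorem, which is proved in Section V. Section VI concludes the paper.

### Notations

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We write $\hat x=x/|x|$ for $x\ne0$, $[x]_m$ for the $m$-th entry of $x$, and $e_1,\dots,e_n$ for the standard basis. Let $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{s_+,1\}$. For a signal $u$, $\|u\|_t$ is the essential supremum of $|u|$ on $[0,t)$, with $\|u\|_0=0$. A function $\gamma:\mathbb R_+\to\mathbb R_+$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. The following standard fact is used several times.

**(F)** Two locally Lipschitz functions of time have the same derivative at almost every time at which they are equal.

## II. Problem Formulation and Preliminaries

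There are $n_a$ agents, indexed by $\mathcal N_a$, and $n_o$ stationary obstacles, with $n_a+n_o\ge2$. Their positions $p_j\in\mathbb R^n$ are collected in $p$. Throughout, $i$ denotes an agent, $j\ne i$ denotes an agent or an obstacle, and $x_{ij}=p_j-p_i$. Agent $i$ moves according to
$$\dot p_i=v_i^*+\tilde v_i,\tag{1}$$
where $v_i^*$ is the velocity reference and $\tilde v_i$ is the tracking error. The safety controller computes $v_i^*$ from $p$ and a velocity command $v_i^c$.

A *motion* on $[0,T)$, $T\le\infty$, consists of locally Lipschitz $p_i$, $v_i^*$ and right-continuous $\tilde v_i$ that obey the control law and satisfy (1) almost everywhere.

### A. Assumptions on the Actuation Systems and the Commands

**Assumption 1 (Tracking capability).** There are $w_0\ge0$ and $\gamma\in\mathcal K$ such that, along the motion,
$$|\tilde v_i(t)|\le w_0+\gamma(\|\dot v_i^*\|_t)\qquad\text{for all }i\text{ and }t.\tag{2}$$

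**Assumption 2 (Command rate).** Each $v_i^c$ is Lipschitz in time with constant $\bar v^{cd}\ge0$.

**Example 1 (The actuation systems of [1]).** In [1], $\dot z_i=f(z_i,v_i^*)$ and $\dot p_i=g(z_i,v_i^*)$, with $f,g$ locally Lipschitz. It is assumed there that, for bounded locally Lipschitz references,
$$|\tilde v_i(t)|\le c_{\tilde v}\exp(-\lambda t)|z_i(0)|+\gamma(\|\dot v_i^*\|_t),\tag{3}$$
$$|z_i(t)|\le\alpha_{z1}(|z_i(0)|)+\alpha_{z2}(\|v_i^*\|_t),\tag{4}$$
where $c_{\tilde v},\lambda>0$ and $\gamma,\alpha_{z1},\alpha_{z2}\in\mathcal K$ are locally Lipschitz. Boundedness of the reference is immaterial, since it can be frozen after time $t$. If $|z_i(0)|\le\bar z_0$, then (2) holds with $w_0=c_{\tilde v}\bar z_0$. Assumption 1 also admits nonidentical actuators, transients that do not decay, and bounded right-continuous disturbances. ◇

### B. Characterization of Safety

Let $D>0$ be the safety distance, $\Delta>0$ the margin, and $D_0=D+\Delta$. The closed loop is *safe with margin $\Delta$* if every motion that satisfies Assumptions 1 and 2 and
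$$|x_{ij}(0)|\ge D_0\quad\text{for all }i\in\mathcal N_a,\ j\ne i\tag{5}$$
also satisfies
$$|x_{ij}(t)|\ge D\quad\text{for all }i\in\mathcal N_a,\ j\ne i,\ t\in[0,T).\tag{6}$$
No condition is placed on the distances between obstacles.

## III. Limitations of Safety Controllers

This section shows how large the margin must be and which measurements are needed. Both results concern all errors permitted by (2), including persistent ones. They are not claimed for the smaller class (3).

### A. A Lower Bound on the Margin

Consider one agent that starts at the origin with a fixed command signal. A *causal controller* assigns a locally Lipschitz $v^*$ on $\mathbb R_+$ to each right-continuous step function $\tilde v$, in such a way that $v^*$ on $[0,t)$ depends only on $\tilde v$ on $[0,t)$. This includes well-posed feedback laws with memory and velocity measurements. Call $\tilde v$ *admissible* if (2) holds.

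**Proposition 1.** *Let $w_0>0$ and $\rho>\Delta$. There is a finite set of obstacles at distance $D_0$ from the origin with the following property. Suppose that a causal controller achieves (6) for all admissible $\tilde v$, and that the supremum $a$ of $\|\dot v^*\|_\infty$ over admissible $\tilde v$ is finite. Then $a>0$ and $\rho\ge(w_0+\gamma(a))^2/a$.*

*Proof.* We may assume $\rho<D_0$. The open balls of radius $D$ centered on the sphere $|x|=D_0$ cover the sphere $|x|=\rho$. Place obstacles at the centers of a finite subcover. Then (6) confines the position $p$ of the agent to $|p|<\rho$.

Take an admissible $\tilde v$ and a time $t_0$, and put $W'=w_0+\gamma(\|\dot v^*\|_{t_0})$. By causality, $\tilde v$ remains admissible if it is replaced on $[t_0,\infty)$ by any step function of norm at most $W'$.

First replace it by $-W'e_1$, and let $0<\epsilon<W'$. Since $p$ stays bounded, $e_1^Tv^*(t_1)\ge W'-\epsilon$ at some $t_1>t_0$. Now switch the error to $W'e_1$ on $[t_1,\infty)$. By causality and continuity, $v^*(t_1)$ is unchanged. Hence $e_1^T\dot p(t_1+s)\ge2W'-\epsilon-as$, and
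$$2\rho>(2W'-\epsilon)s-as^2/2\qquad\text{for all }s\ge0.$$
This forces $a>0$. Maximizing over $s$ and letting $\epsilon\to0$ gives $\rho\ge W'^2/a$. Finally, $W'$ can be chosen arbitrarily close to $w_0+\gamma(a)$. ∎

Thus, if $w_0>0$, controllers with bounded reference rate can be safe for all obstacle sets only if
$$\Delta\ge\Delta^*:=\inf_{a>0}\frac{(w_0+\gamma(a))^2}{a}.\tag{7}$$

### B. Controllers Based on Relative Positions

Let the commands be zero and let there be no obstacles. A *relative controller* has the form
$$[v_i^*;\dot\eta_i]=F_i(p,\eta):=F\big(\eta_i,\{(x_{ij},\eta_j):j\ne i,\ |x_{ij}|<R\}\big),\qquad\eta_i(0)=\eta^0,\tag{8}$$
where $F$, $R<\infty$ and $\eta^0$ do not depend on $i$ or $n_a$. The finite-dimensional states $\eta_i$, which may be absent, allow memory and local communication. We require constants $B,L>0$, independent of $n_a$, such that
$$|F_i(p,\eta)|\le B,\qquad|F_i(p,\eta)-F_i(p',\eta')|\le L\max_{j\in\mathcal N_a}\big|[p_j;\eta_j]-[p_j';\eta_j']\big|$$
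on configurations whose mutual distances are at least $D/2$. The half-spring controller of [10], with fixed parameters, is an example.

**Proposition 2.** *Let $w_0>0$. For every relative controller and every $\Delta>0$, there are a number of agents and a motion with $|\tilde v_i|\le w_0$ that satisfies (5) and violates (6).*

*Proof.* Put $k=\lceil2R/D\rceil+1$ and $\sigma=2\exp(k)\max\{L,8B/D\}$. Choose an integer $N>2$ such that $\kappa:=(D_0-D/2)/\ln(N/2)\le w_0/\sigma$. For $0\le t\le t_f:=(N-2)/\sigma$, define
$$\mu(t)=N-\sigma t,\qquad s(t)=D_0-\kappa\ln(N/\mu(t)).$$
Then $s$ decreases from $D_0$ to $D/2$, and $|\dot s|\le w_0/\mu$. Index the agents by $-N,\dots,N$ and let $p_i(0)=iD_0e_1$. Set $\tilde v_i=i\dot se_1$ while $|i|<\mu(t)$ and $t<t_f$, and $\tilde v_i=0$ afterwards. Suppose that (6) is never violated. The solution then exists on $[0,t_f]$.

We compare it with a uniform chain. Let $[\dot o;\dot\zeta]=F^\circ$, $o(0)=0$, $\zeta(0)=\eta^0$. Here $F^\circ$ is the value of (8) for the middle one of $2k+1$ agents spaced by $s(t)e_1$, all with internal state $\zeta$. Define
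$$E_i=\big|[p_i-o-ise_1;\ \eta_i-\zeta]\big|,\qquad\bar E_i=\tfrac D4\exp(|i|-\mu).$$
We claim that
$$E_i(t)<\bar E_i(t)\qquad\text{whenever }|i|\le\mu(t).\tag{9}$$
Otherwise, let $t^*>0$ be the first time at which (9) fails, and let it fail for agent $i$. On $[0,t^*)$ we have $\dot E_i\le|F_i-F^\circ|$. Since $E_i(0)=0$ and $\dot{\bar E}_i=\sigma\bar E_i$, a contradiction follows once we show that $|F_i-F^\circ|\le\sigma\bar E_i/2$ for $t<t^*$.

**Case (A): $|i|\ge\mu(t)-k$.** Here $|F_i-F^\circ|\le2B\le\sigma\bar E_i/2$.

**Case (B): $|i|<\mu(t)-k$.** We first show that every $j$ with $|j-i|>k$ is out of range. If $|j|\le\mu(t)$, then (9) gives $|x_{ij}|\ge ks-D/2\ge R$. If $j>\mu(t)$, then (9) applied to $j$ at the earlier time $t-(j-\mu(t))/\sigma$, and $|\dot p_j-\dot o|\le2B$ since then. As $s$ is decreasing and $2B/\sigma\le s$,
$$e_1^T(p_j-o)\ge js-\tfrac D4-\tfrac{2B}{\sigma}(j-\mu)\ge\mu s-\tfrac D4$$
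at time $t$. Since $e_1^T(p_i-o)\le(\mu-k)s+D/4$, again $|x_{ij}|\ge R$. The case $j<-\mu(t)$ is symmetric. Therefore
$$|F_i-F^\circ|\le L\max_{|j-i|\le k}E_j\le L\exp(k)\bar E_i\le\sigma\bar E_i/2.$$

This proves (9). At time $t_f$ it gives $|p_1-p_0|<D/2+D/4+D/4=D$, which contradicts (6). ∎

## IV. New QP-Based Design with One-Way Walls

In view of Proposition 2, we let the feasible set depend on the position of the agent itself. The following example shows the mechanism.

**Example 2 (An agent squeezed on a line).** Let $n=1$ and $|\tilde v|\le W$. With a close neighbor on each side, the robust barrier constraints $v^*\le-W$ and $-v^*\le-W$ are incompatible. Replace them by
$$v^*\le W\psi(p/\ell),\qquad-v^*\le-W\psi(p/\ell),\qquad\psi(\xi)=4\operatorname{dist}(\xi,\mathbb Z)-1.$$
These constraints are compatible. The first prevents the agent from crossing $\ell\mathbb Z$ to the right, and the second prevents it from crossing $\ell(\mathbb Z+\frac12)$ to the left. The agent therefore advances by at most $\ell$ toward either neighbor, however long the surrounding chain is. Also $|\dot v^*|\le8W^2/\ell$, so a rate $a$ calls for $\ell$ of order $W^2/a$. ◇

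For general $n$, fix an angular tolerance $\varepsilon\in(0,1)$ and put
$$M=\lceil4\sqrt n/\varepsilon\rceil,\qquad\mathcal Q=\{q\in\mathbb Z^n:0<|q|_\infty\le M\}.$$
For a linearly independent $J\subseteq\mathcal Q$, let $A_J$ have the rows $\hat q^T$, $q\in J$, and let $A_J^+=A_J^T(A_JA_J^T)^{-1}$. Terms containing $A_\emptyset^+$ are zero. Choose $H\ge1$ such that
$$|A_J^+b|\le H|b|_\infty\qquad\text{for all such }J\text{ and all }b.\tag{10}$$
Choose phases $\theta_q$ and a width $\omega>0$ such that
$$J(\xi):=\{q\in\mathcal Q:\operatorname{dist}(q^T\xi-\theta_q,\mathbb Z)<\omega\}\ \text{ is linearly independent for all }\xi\in\mathbb R^n.\tag{11}$$
Their existence is proved in Subsection V-A. The wall profiles are
$$\psi_q(\xi)=(H+1)\operatorname{sat}\!\big(\operatorname{dist}(q^T\xi-\theta_q,\mathbb Z)/\omega\big)-1\in[-1,H].\tag{12}$$
With $K=1+\sqrt{n+2}$, define the following constants, which depend only on $n$ and $\varepsilon$:
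$$c=(240\sqrt nH)^{-1/2},\quad c_1=\frac{\varepsilon^2}{16K^{2n+2}},\quad C=\max\Big\{\frac{4H(H+1)^2M\sqrt n}{\omega c_1},\ \frac{16(H+1)^2}{(\varepsilon cc_1)^2}\Big\}.\tag{13}$$

Now choose a rate $a>0$ and a margin $\Delta$ such that
$$a\ge2\bar v^{cd},\qquad\Delta\ge C\,\frac{W^2}{a},\qquad\text{where }W=w_0+\gamma(a).\tag{14}$$
This is possible for all $w_0$, $\gamma$ and $\bar v^{cd}$. Put $\ell=c_1\Delta$, $\nu_0=c\sqrt{a\Delta}$ and $v_0=c_1\nu_0/4$. By (13) and (14),
$$(H+1)W\le\varepsilon v_0<v_0\le\nu_0/4.\tag{15}$$

For a relative position $x$, define the clearance, the bearing and the braking speed by
$$d(x)=\max\{|x|,D_0\}-D,\qquad y(x)=\frac{x}{\max\{|x|,D_0\}},\qquad\nu(x)=c\sqrt{a\,d(x)}.$$
Thus $d\ge\Delta$ and $\nu\ge\nu_0$. For $q\in\mathcal Q$, let
$$h_q(x)=\nu(x)\Big[\Big(1-\frac{\Delta}{d(x)}\Big)+\big(|y(x)-\hat q|-\varepsilon\big)_++\max_{m:[q]_m\ne0}\operatorname{sat}\frac{\ell-\operatorname{sgn}([q]_m)[x]_m}{d(x)}\Big].\tag{16}$$
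The three terms are nonnegative, and $0\le h_q\le4\nu$. The first two vanish for a close neighbor lying roughly in the direction $\hat q$. The third keeps an agent from being blocked along a coordinate axis by a neighbor that is not ahead of it.

The proposed controller is
$$v_i^*=\operatorname*{argmin}_{v\in\mathcal P_i(p)}|v-v_i^c|^2,\qquad\mathcal P_i(p)=\{v\in\mathbb R^n:\hat q^Tv\le b_{iq}(p)\text{ for all }q\in\mathcal Q\},\tag{17}$$
$$b_{iq}(p)=\max\Big\{W\psi_q(p_i/\ell),\ \min_{j\ne i}h_q(x_{ij})-W\Big\}.\tag{18}$$

To measure its conservatism, let $\mathcal P_i^o(p)$ be the set of all $v$ such that
$$y(x_{ij})^Tv+\varepsilon|v|+W\le\nu(x_{ij})\Big(1-\frac{\Delta}{d(x_{ij})}\Big),\qquad|v|\le\nu(x_{ij})\qquad\text{for all }j\ne i.\tag{19}$$
For $|x_{ij}|\ge D_0$, the first inequality is a standard robust barrier constraint on the approach speed $\hat x_{ij}^Tv$, tightened by $\varepsilon|v|$. The set $\mathcal P_i^o(p)$ may be empty.

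**Theorem 1.** *Under Assumptions 1 and 2, let $D>0$ be arbitrary and let $a,\Delta$ satisfy (14). For any number of agents and any finite set of stationary obstacles, the controller (17)–(18) has the following properties.*

1. *The QP has a unique solution for every $(p,v_i^c)$. The solution is globally Lipschitz in $(p,v_i^c)$, with a constant independent of $n_a$ and $n_o$ when $p$ is given the norm $\max_j|p_j|$. It is unchanged if one ignores all $j$ with $|x_{ij}|\ge D+\max\{2\Delta,\,16|v_i^c|^2/(c^2a)\}$.*
2. *The closed loop is safe with margin $\Delta$. Every motion satisfies $|\tilde v_i|\le W$ and, almost everywhere, $|\dot v_i^*|\le a$.*
3. *$\mathcal P_i^o(p)\subseteq\mathcal P_i(p)$. Hence $|v_i^*-v_i^c|\le|v-v_i^c|$ for all $v\in\mathcal P_i^o(p)$, and commands satisfying (19) are not modified.*
4. *Suppose that there are no obstacles and that $|v_i^c(t)|\le v_0$ for all $i$ and $t$. Then, for each $e\in\{\pm e_1,\dots,\pm e_n\}$, every motion satisfies*
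$$\min_ie^Tp_i(t)\ge\min_ie^Tp_i(0)+\int_0^t\Big(\min_ie^Tv_i^c(\tau)-W\Big)d\tau-(n_a-1)(D+2\Delta).\tag{20}$$

For the systems of [1], the theorem takes the following form.

**Corollary 1.** *Consider actuation systems satisfying (3)–(4), as in Example 1.*

*(a) For all $D,\bar z_0,\bar v^{cd}>0$, there are $\Delta>0$ and a controller (17)–(18), both independent of $n_a$ and $n_o$, with the following property. Under Assumption 2, every solution with $|z_i(0)|\le\bar z_0$ and (5) exists on $[0,\infty)$ and satisfies (6).*

*(b) For all $D,\Delta>0$, the same holds for some $\bar z_0,\bar v^{cd}>0$ independent of $n_a$ and $n_o$.*

The proofs are given in Section V.

**Remark 1.** Theorem 1 achieves every margin larger than $C\Delta^*$ when the commands vary slowly enough. For $w_0>0$, this matches the lower bound (7) up to the factor $C$. In property 4, the loss $W\le\varepsilon v_0$ is the one that a tracking error of size $W$ can cause without any safety controller. Under a common command, the controller adds only a bounded lag.

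**Remark 2.** With zero commands, the controller is identical for all agents, bounded, Lipschitz and of finite range. It escapes Proposition 2 only through the term $\psi_q(p_i/\ell)$. The agents need common axes, but each may use its own fixed origin, since the proofs allow $\psi_q((p_i-o_i)/\ell)$ with any constant $o_i$. In particular, the position relative to one fixed obstacle suffices.

**Remark 3.** For the linear actuators of [1, Example 1], the transient bound depends on $v_i^*(0)$ as well as $z_i(0)$. This causes no circularity in (14) if the initial distances are at least $D+2\Delta$. In that case $0\in\mathcal P_i^o(p(0))$ by (15), so $|v_i^*(0)|\le|v_i^c(0)|$.

## V. Properties of the Proposed Design and Proof of the Main Result

We first construct the walls and study the QP as a static map. Assuming $|\tilde v_i|\le W$, we then prove safety, bound the reference rate and establish progress. The last subsection shows that this error bound always holds.

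### A. Existence of Walls in General Position

**Proposition 3.** *There exist $\theta_q$, $q\in\mathcal Q$, and $\omega>0$ satisfying (11).*

*Proof.* Choose the $\theta_q$ so that they and $1$ are linearly independent over the rationals. Each linearly dependent $J\subseteq\mathcal Q$ consists of integer vectors, so it admits a nontrivial integer relation $\sum_{q\in J}k_qq=0$. Fix one, and put
$$\omega_J=\operatorname{dist}\Big(\sum_{q\in J}k_q\theta_q,\mathbb Z\Big)\Big/\sum_{q\in J}|k_q|>0.$$
Let $\omega$ be the least of these finitely many numbers. If $J=J(\xi)$ were dependent, then $-\sum k_q\theta_q=\sum k_q(q^T\xi-\theta_q)$ would be at distance less than $\omega\sum|k_q|$ from $\mathbb Z$. This contradicts $\omega\le\omega_J$. ∎

### B. Feasibility, Lipschitz Continuity and Size of the Feasible Set

**Proposition 4.** *Properties 1 and 3 of Theorem 1 hold. Moreover,*
$$|v_i^*|\le|v_i^c|+HW,\qquad|v_i^*|\le4\sqrt n\,\nu(x_{ij})\quad\text{for all }j\ne i,\tag{21}$$
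*and, almost everywhere along any locally Lipschitz curve $x(t)$,*
$$\Big|\frac{d}{dt}h_q(x)\Big|\le\frac{6\nu(x)}{d(x)}|\dot x|.\tag{22}$$

*Proof.* **Feasibility.** Let $J=J(p_i/\ell)$ and $v^s=-WA_J^+\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $|v^s|\le HW$. For $q\in J$ we have $\hat q^Tv^s=-W\le W\psi_q$. For $q\notin J$ we have $\hat q^Tv^s\le HW=W\psi_q$. Thus $v^s\in\mathcal P_i(p)$, and the projection (17) exists and is unique.

**Bounds (21).** The projection of $0$ has norm at most $|v^s|$, and projections are nonexpansive. This gives the first bound. By (15) and $h_q\le4\nu$, we have $b_{iq}\le4\nu(x_{ij})$ for all $q$ and $j$. Taking $q=\pm e_m$ gives the second bound.

**Bound (22).** We have $|\dot d|\le|\dot x|$ and $|\dot y|\le|\dot x|/\max\{|x|,D_0\}\le|\dot x|/d$. So each of the first two terms in (16) changes at a rate of at most $|\dot x|/d$. In the third term, only arguments of $\operatorname{sat}$ lying in $[0,1]$ matter, and these change at a rate of at most $2|\dot x|/d$. The bracket is at most $4$, and $|\dot\nu|\le\nu|\dot x|/(2d)$. The product rule gives (22).

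**Lipschitz continuity.** By (22), $h_q$ has Lipschitz constant $6c\sqrt{a/\Delta}$. The function $W\psi_q(\cdot/\ell)$ has Lipschitz constant $W(H+1)M\sqrt n/(\omega\ell)$. Minima and maxima preserve a common Lipschitz constant, so $b_{iq}$ is Lipschitz uniformly in $n_a$ and $n_o$. Now apply Lemma 1(b) in the Appendix.

**Locality.** For each $j$ ignored in property 1, (15) gives
$$h_q(x_{ij})\ge\nu(x_{ij})/2\ge|v_i^c|+(H+1)W.$$
Deleting these $j$ from (18), with $\min\emptyset=\infty$, enlarges the feasible set. The new solution $v'$ still satisfies $|v'|\le|v_i^c|+HW$. Hence $\hat q^Tv'\le h_q(x_{ij})-W$ for every deleted $j$. Thus $v'\in\mathcal P_i(p)$, and $v'=v_i^*$.

**Inclusion.** If $v$ satisfies (19), then for all $q$ and $j$, with $y=y(x_{ij})$,
$$\hat q^Tv\le y^Tv+\varepsilon|v|+(|y-\hat q|-\varepsilon)_+\,\nu(x_{ij})\le h_q(x_{ij})-W.$$
Hence $v\in\mathcal P_i(p)$. ∎

### C. Robust Safety of the Nominal System

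The next proposition shows that an encounter of two bodies is governed by a fixed set of wall families.

**Proposition 5.** *Let $|x_0|=D_0$. There are $u\in\mathbb R^n$ and $\mathcal Q_0\subseteq\mathcal Q$, with $Mu$ in the convex hull of $\mathcal Q_0$, such that every $x$ in*
$$\mathcal C=\{x:|x|\le D_0,\ u^T(x-x_0)\ge-\ell\}$$
*satisfies $|x|>D$ and $h_q(x)=0$ for all $q\in\mathcal Q_0$.*

*Proof.* Let $\delta=\sqrt{\ell/D_0}<1$. The $n+1$ intervals $(K^k\delta,K^{k+1}\delta]$, $k=0,\dots,n$, are disjoint. So one of them, say $(\tau,K\tau]$, contains none of the $n$ numbers $|[\hat x_0]_m|$. We have $\tau\ge\delta$ and
$$(n+2)\tau^2\le K^{2n+2}\delta^2=\frac{\varepsilon^2\Delta}{16D_0}.\tag{23}$$
Obtain $u$ from $\hat x_0$ by setting all entries of modulus at most $\tau$ to zero. The nonzero entries of $u$ exceed $K\tau$ in modulus, and $1-n\tau^2\le|u|^2=u^T\hat x_0\le1$.

Let $x\in\mathcal C$, so that $d(x)=\Delta$ and $y:=y(x)=x/D_0$. Then $u^Ty\ge|u|^2-\tau^2$. By (23),
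$$|y|\ge u^Ty\ge1-(n+1)\tau^2>1-\Delta/D_0,$$
which means $|x|>D$. Also $|y-u|^2\le1-|u|^2+2\tau^2\le(n+2)\tau^2$, and so
$$|y-u|\le(K-1)\tau\le\varepsilon/4.\tag{24}$$

Let $\mathcal Q_0$ consist of the vectors $q$ with $[q]_m\in\{\lfloor M[u]_m\rfloor,\lceil M[u]_m\rceil\}$ for all $m$. Its convex hull contains $Mu$. Each such $q$ satisfies $|q|_\infty\le M$ and $|q/M-u|\le\sqrt n/M\le\varepsilon/4$. Since $1-|u|\le n\tau^2\le\varepsilon/4$, we get $\big||q|/M-1\big|\le\varepsilon/2$. Thus $q\in\mathcal Q$ and $|\hat q-q/M|\le\varepsilon/2$. Together with (24), this gives $|y-\hat q|\le\varepsilon$.

Finally, if $[q]_m\ne0$, then $[u]_m$ is nonzero and has the same sign. By (24),
$$\operatorname{sgn}([q]_m)[y]_m\ge K\tau-(K-1)\tau=\tau\ge\delta^2,$$
that is, $\operatorname{sgn}([q]_m)[x]_m\ge\ell$. All three terms in (16) vanish. ∎

**Proposition 6.** *If a motion satisfies (5) and $|\tilde v_i|\le W$ for all agents, then it satisfies (6).*

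*Proof.* **Step 1: The walls are one-way.** Suppose that $h_q(x_{ij})=0$ on $[t_0,t_1]$. Then $b_{iq}=W\psi_q$ there, because $\psi_q\ge-1$. By (1), (12) and (17), the phase $\phi=q^Tp_i/\ell-\theta_q$ satisfies
$$\dot\phi\le\frac{|q|W}{\ell}(\psi_q+1)\le\Lambda\operatorname{dist}(\phi,\mathbb Z),\qquad\Lambda=\frac{|q|W(H+1)}{\ell\omega}.$$
The function $\chi=(\phi-\lceil\phi(t_0)\rceil)_+$ therefore satisfies $\chi(t_0)=0$ and $\dot\chi\le\Lambda\chi$ almost everywhere. Gronwall's inequality gives $\chi\equiv0$, and hence $q^T(p_i(t_1)-p_i(t_0))\le\ell$.

Since $h_{-q}(-x)=h_q(x)$, the same argument gives $-q^T(p_j(t_1)-p_j(t_0))\le\ell$ if $j$ is an agent. This is trivial if $j$ is an obstacle. In both cases,
$$q^T\big(x_{ij}(t_1)-x_{ij}(t_0)\big)\ge-2\ell.\tag{25}$$

**Step 2: Safety.** Suppose that $|x_{ij}(t_2)|<D_0$. By (5), there is a last time $t_0<t_2$ with $|x_{ij}(t_0)|=D_0$, and $|x_{ij}|\le D_0$ on $[t_0,t_2]$. Apply Proposition 5 to $x_0=x_{ij}(t_0)$. Let $t_1\le t_2$ be maximal such that $x_{ij}\in\mathcal C$ on $[t_0,t_1]$. Then (25) holds for all $q\in\mathcal Q_0$, and a convex combination yields
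$$u^T(x_{ij}(t_1)-x_0)\ge-2\ell/M>-\ell.$$
By continuity and maximality, $t_1=t_2$. Thus $x_{ij}(t_2)\in\mathcal C$, and $|x_{ij}(t_2)|>D$. ∎

### D. Rate of the Reference Sent to the Actuation System

**Proposition 7.** *If $|\tilde v_i|\le W$ for all agents on an interval, then $|\dot v_i^*|\le3a/4$ for all agents, almost everywhere on that interval.*

*Proof.* By Lemma 1(c) and $\bar v^{cd}\le a/2$, it suffices to show that $|\dot b_{iq}|\le a/(4H)$ at almost every time at which constraint $q$ is active. By (F), we may replace $b_{iq}$ by a term of (18) that attains its value.

**Case (A): $b_{iq}=h_q(x_{ij})-W$.** By (15) and (21), $|\dot p_i|\le5\sqrt n\,\nu(x_{ij})$. Since $\nu$ is even, the same bound holds for $|\dot p_j|$. Then (22) and (13) give
$$|\dot b_{iq}|\le60\sqrt n\,\frac{\nu(x_{ij})^2}{d(x_{ij})}=60\sqrt n\,c^2a=\frac{a}{4H}.$$

**Case (B): $b_{iq}=W\psi_q(p_i/\ell)$.** Because the constraint is active, $|\hat q^Tv_i^*|\le HW$. So $|q^T\dot p_i|\le M\sqrt n(H+1)W$, however fast the agent moves parallel to the wall. By (12)–(14),
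$$|\dot b_{iq}|\le\frac{W(H+1)}{\omega\ell}|q^T\dot p_i|\le\frac{(H+1)^2M\sqrt n}{\omega c_1}\cdot\frac{W^2}{\Delta}\le\frac{a}{4H}.\qquad∎$$

### E. Progress of the Group

**Proposition 8.** *Under the hypotheses of property 4, a motion with $|\tilde v_i|\le W$ for all agents satisfies (20).*

*Proof.* Let $R_0=D+2\Delta$. Call agent $i$ *free* if no $j$ satisfies $0<e^Tx_{ij}<R_0$. Let $i$ be free and let $q^Te>0$. If $|x_{ij}|\ge R_0$, the first term in (16) is at least $1/2$. Otherwise $e^Tx_{ij}\le0$ and $d(x_{ij})\le2\Delta$, so the third term is at least $c_1/2$. In both cases $h_q(x_{ij})\ge2v_0$. By (15) and (21),
$$b_{iq}\ge2v_0-W>v_0+HW\ge|v_i^*|.$$
Thus every active constraint of a free agent has $q^Te\le0$. Lemma 1(a) then gives $e^Tv_i^*\ge e^Tv_i^c$.

Let $X_1\ge\dots\ge X_{n_a}$ be the ordered values of $e^Tp_i$, and consider the locally Lipschitz function
$$\Phi=\min_k\{X_k+(k-1)R_0\}.$$
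If $k$ attains the minimum, then $k=1$ or $X_{k-1}\ge X_k+R_0$. So an agent $i$ with $e^Tp_i=X_k$ is free, and $\Phi=e^Tp_i+(k-1)R_0$ at that time. By (F), $\dot\Phi\ge\min_ie^Tv_i^c-W$ almost everywhere. Integrating and using $X_{n_a}\le\Phi\le X_{n_a}+(n_a-1)R_0$ gives (20). ∎

### F. Closing the Loop

*Proof of Theorem 1.* Properties 1 and 3 are contained in Proposition 4. Consider a motion on $[0,T)$. Let $T^*\in[0,T]$ be maximal such that $|\tilde v_i|\le W$ on $[0,T^*)$ for all agents, and suppose that $T^*<T$. Proposition 7 gives $\|\dot v_i^*\|_{T^*}\le3a/4$. By (2),
$$|\tilde v_i(T^*)|\le w_0+\gamma(3a/4)<W.$$
The errors are right-continuous and finite in number, so the bound $|\tilde v_i|\le W$ extends beyond $T^*$. This contradiction shows that $T^*=T$. Properties 2 and 4 now follow from Propositions 6–8. ∎

*Proof of Corollary 1.* For (a), take $w_0=c_{\tilde v}\bar z_0$, $a=2\bar v^{cd}$ and $\Delta=CW^2/a$. For (b), note that $\gamma(a)^2/a\to0$ as $a\to0$, because $\gamma$ is locally Lipschitz. Choose $a>0$ with $4C\gamma(a)^2/a\le\Delta$, and take $\bar z_0=\gamma(a)/c_{\tilde v}$ and $\bar v^{cd}=a/2$. In both cases (14) holds.

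By property 1, the closed loop is a locally Lipschitz differential equation. By Example 1, its maximal solution is a motion satisfying (2), so property 2 applies. In particular, $v_i^*$ and $p_i$ are bounded on bounded time intervals, and so is $z_i$ by (4). The solution therefore exists on $[0,\infty)$. ∎

## VI. Conclusions

A QP with one-way walls guarantees collision avoidance under uncertain actuation, with a margin that does not depend on the number of agents or on the stationary obstacles. For the error class (2) with $w_0>0$ and slowly varying commands, this margin has the optimal order among controllers with bounded reference rate. For the same error class, no relative controller of the form (8) is safe for all group sizes.

The results are theoretical, and no simulation or experiment is reported. The constant $C$ and the number of constraints are large and have not been optimized. Property 4 excludes jamming under a common command, but it does not give convergence to individual goals. Practical constants and moving obstacles are left for future work.

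## Appendix: A Technical Lemma on Projections with Fixed Normals

The lemma rests on the well-known piecewise affine structure of parametric QPs [17]. We include a proof because Proposition 7 needs a bound that involves only the active constraints.

**Lemma 1.** *For $b\in\mathbb R^{\mathcal Q}$ such that $P(b)=\{v:\hat q^Tv\le b_q,\ q\in\mathcal Q\}$ is nonempty, let $\Pi(w,b)$ be the projection of $w\in\mathbb R^n$ onto $P(b)$.*

*(a) $w-\Pi(w,b)$ is a nonnegative combination of the normals $\hat q$ of the active constraints.*

*(b) $|\Pi(w,b)-\Pi(w',b')|\le|w-w'|+H|b-b'|_\infty$.*

*(c) Along a locally Lipschitz curve $(w(t),b(t))$ in the domain of $\Pi$, we have $|\dot\Pi|\le|\dot w|+H\max_{q\text{ active}}|\dot b_q|$ almost everywhere. An empty maximum is zero.*

*Proof.* Part (a) is the Karush–Kuhn–Tucker condition, which is necessary and sufficient here. By Carathéodory's theorem for cones, $w-\Pi=A_J^T\lambda$ with $\lambda\ge0$, for some linearly independent set $J$ of active constraints. Together with $A_J\Pi=b_J$, this gives
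$$\lambda=(A_JA_J^T)^{-1}(A_Jw-b_J),\qquad\Pi=\Pi_J(w,b):=(I-A_J^+A_J)w+A_J^+b_J.$$
Let $\Omega_J$ be the closed convex polyhedron of pairs $(w,b)$ for which this $\lambda$ is nonnegative and $\Pi_J(w,b)\in P(b)$. On $\Omega_J$, we have $\Pi=\Pi_J$ and the constraints in $J$ are active. The finitely many $\Omega_J$ cover the domain of $\Pi$, which is convex.

Each $\Pi_J$ satisfies the inequality in (b), by (10) and because $I-A_J^+A_J$ is an orthogonal projection. A segment in the domain splits into finitely many segments, each contained in one $\Omega_J$. Summing over them proves (b). By (F), $\dot\Pi=(I-A_J^+A_J)\dot w+A_J^+\dot b_J$ at almost every time at which the curve lies in $\Omega_J$. This proves (c). ∎
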